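# Bandwidth sharing under fixed windows: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Massoulié and Roberts showed that a finite fluid network with fixed windows $B_r>0$, round trip times $T_r\ge 0$ and FIFO queues has a static regime, and that its rates are the unique maximizer of $\sum_r (B_r\log\lambda_r-T_r\lambda_r)$ under the capacity constraints. We prove this in two steps. A static regime is read off from the maximum of one explicit function of the link delays, and the inequality $\log t\le t-1$ then gives optimality and uniqueness together. No multiplier rule, duality theorem, separation argument or fixed point theorem is used. The second step also identifies the rates of any static regime under longest queue first scheduling (uniquely if all $T_r>0$) and under square root scheduling.

## 1 Introduction

A source which limits its unacknowledged data to a fixed window slows down when queues build up on its path. Windows thus divide bandwidth between flows although no rate is ever calculated. The principal result of Massoulié and Roberts on this mechanism, Theorem 1 of [6], identifies the outcome for FIFO queues. A static regime exists, and its rates are the unique solution of a variant of Kelly's proportional fairness problem [3].

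The proof in [6] recognizes the equations of a static regime as the Kuhn-Tucker conditions of that problem. Walton [9] traces this connection to work of Schweitzer and of Kelly on closed queueing networks. The argument is brief because the Kuhn-Tucker theorem does the work. In particular, the existence of a regime is precisely the existence of an optimum with multipliers. This is the hard direction of that theorem, usually derived from Farkas' lemma or a separating hyperplane. Mo and Walrand [8], studying the same model, obtain existence from a fixed point theorem and prove uniqueness separately.

We avoid these tools by choosing the link delays first. Rates are coupled by the capacity constraints, but each delay ranges over a half-line independently of the others. The only optimality condition needed is therefore the sign of a derivative in one variable.

The ingredients have clear precedents. The logarithm of the function we maximize is, up to sign and an additive constant, the Lagrangian dual of the rate problem. It appears for $T_r=0$ in Kelly, Maulloo and Tan [4], and the formula for its gradient underlies the algorithm of Low and Lapsley [5]. The same product occurs as an integrand in McKenna and Mitra's analysis of closed networks [7]. Closest in method are Cominetti and Guzmán [2], who find an equilibrium by optimizing over link delays. Their delays are strictly increasing functions of load, which gives a strictly convex program, whereas here the loads need not determine the delays. Our second step is the usual tangent argument for the sufficiency of first order conditions. What we add is the observation that these two calculations, taken in this order, prove the whole theorem without the convex programming theory that normally surrounds them.

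Section 2 describes the model and Section 3 contains the complete proof. Section 4, which is not needed for the main result, treats the other disciplines of [6]. As in that paper, convergence to a static regime is not addressed. Its separate study of increase/decrease algorithms is also outside our scope.

## 2 Network model

### 2.1 Static regimes

There is a finite set $\mathcal L$ of links, with capacities $C_l>0$, and a finite set $\mathcal R$ of routes. Route $r$ uses a non-empty set of links. It has window $B_r>0$ and round trip time $T_r\ge0$, queueing excluded. A rate vector $x\ge0$ puts the load $y_l(x)=\sum_{r\ni l}x_r$ on link $l$, and is *feasible* if $y_l(x)\le C_l$ for all $l$.

Following [6], a *static regime* consists of feasible rates $\lambda_r$ and backlogs $B_{l,r}\ge0$, for $l\in r$, such that

$$\lambda_rT_r+\sum_{l\in r}B_{l,r}=B_r, \tag{1}$$

$$y_l(\lambda)<C_l\ \Rightarrow\ B_{l,r}=0\ \text{ for all } r\ni l, \tag{2}$$

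and such that the service discipline is respected. Equation (1) accounts for the data in a window, and (2) says that a backlogged link works at full speed.

### 2.2 FIFO queueing

Under FIFO, the backlogs at a link are proportional to the rates: $B_{l,r}\lambda_{r'}=B_{l,r'}\lambda_r$ for $r,r'\ni l$. Let $q_l=\sum_{r\ni l}B_{l,r}/C_l$ be the delay at link $l$. Then $B_{l,r}=q_l\lambda_r$. At a saturated link this follows by summing over $r'$, and at any other link both sides vanish. Writing

$$s_r(q)=\sum_{l\in r}q_l,$$

we obtain

$$\lambda_r\,\bigl(T_r+s_r(q)\bigr)=B_r,\qquad r\in\mathcal R, \tag{3}$$

$$y_l(\lambda)\le C_l,\ \text{ with equality if } q_l>0,\qquad l\in\mathcal L. \tag{4}$$

Conversely, any $\lambda,q\ge0$ satisfying (3) and (4) give a FIFO static regime on setting $B_{l,r}=q_l\lambda_r$.

## 3 Proportional fairness

**Theorem 1** ([6, Theorem 1]). *With FIFO queueing, the network of Section 2 has a static regime. All static regimes have the same rate vector, namely the unique maximizer over feasible $x$ of*

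$$U(x)=\sum_{r}\bigl(B_r\log x_r-T_rx_r\bigr),$$

*where $\log 0=-\infty$.*

**Proof:** *Existence.* On the orthant $q\ge0$, consider

$$P(q)=e^{-\sum_l C_lq_l}\prod_r\bigl(T_r+s_r(q)\bigr)^{B_r}.$$

This function is continuous and is positive at $(1,\dots,1)$. It tends to zero at infinity, since the first factor decays exponentially and the product grows at most polynomially. It therefore attains a positive maximum at some $q$. No factor vanishes there, so we may define $\lambda_r>0$ by (3). At this point,

$$\frac{\partial\log P}{\partial q_l}=\sum_{r\ni l}\frac{B_r}{T_r+s_r(q)}-C_l=y_l(\lambda)-C_l .$$

Since $q_l$ can be increased, this derivative is at most zero. If $q_l>0$, then $q_l$ can also be decreased, and the derivative is zero. This is (4), so we have a static regime.

*Optimality and uniqueness.* Let $(\lambda,q)$ be any static regime. Its rates are positive, by (3). For every feasible $x$, exchanging sums and using (4) gives

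$$\sum_r s_r(q)\,(x_r-\lambda_r)=\sum_l q_l\bigl(y_l(x)-C_l\bigr)\le0. \tag{5}$$

Suppose $x\ne\lambda$. Apply $\log t\le t-1$, which is strict for $t\neq1$, to each ratio $x_r/\lambda_r$. With (3) and (5), this yields

$$U(x)-U(\lambda)<\sum_r\Bigl(\frac{B_r}{\lambda_r}-T_r\Bigr)(x_r-\lambda_r)=\sum_r s_r(q)\,(x_r-\lambda_r)\le0 .$$

Thus $\lambda$ is the unique maximizer of $U$, whichever regime was chosen. □

**Remark 1.** *Uniqueness of the regime refers to its rates, which is also what the proof in [6] establishes. The individual backlogs need not be unique. For one route crossing two unit capacity links, with $B_r=2$ and $T_r=1$, conditions (3) and (4) hold for $\lambda_r=1$ and any $q\ge0$ with $q_1+q_2=1$. In general the rates determine the saturated links and, by (3), the sums $s_r(q)$. They therefore determine all backlogs when the route incidence vectors of the saturated links are linearly independent (compare the rank condition in [8]).*

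**Remark 2.** *Zero round trip times need no separate treatment, because $P$ remains continuous on the closed orthant. When all $T_r$ vanish, the theorem gives the proportionally fair allocation with weights $B_r$.*

## 4 Other sharing objectives

Inequality (5) uses only $q\ge0$ and (4). For the next two disciplines it is therefore enough to choose a suitable $q$. We write $s_r$ for $s_r(q)$. Like their counterparts in [6], the statements of this section describe any static regime of the network of Section 2 and do not assert that one exists.

### 4.1 Maximum throughput

Under longest queue first scheduling, a route with $\lambda_r>0$ has $B_{l,r}=\max_{r'\ni l}B_{l,r'}$ at each of its links.

**Theorem 2** ([6, Theorem 2]). *Under this discipline, the rates of any static regime maximize $V(x)=\sum_r(B_rx_r-\frac12T_rx_r^2)$ over feasible $x$. The maximizer is unique if all $T_r>0$.*

**Proof:** Let $q_l$ be the largest backlog at link $l$, or zero if the link is unused. Then (4) holds by (2). By (1), $B_r-T_r\lambda_r\le s_r$, with equality unless $\lambda_r=0$. In either case $(B_r-T_r\lambda_r)(x_r-\lambda_r)\le s_r(x_r-\lambda_r)$ for $x_r\ge0$. Expanding $V$ about $\lambda$ and using (5) gives, for feasible $x$,

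$$V(x)-V(\lambda)\le-\tfrac12\sum_rT_r(x_r-\lambda_r)^2 .\qquad\square$$

**Remark 3.** *Uniqueness does require a condition on the $T_r$. If two routes with equal windows and zero round trip times share a single link, every division of its capacity is static.*

### 4.2 Minimum potential delay

Under square root scheduling, a backlogged link divides its capacity between its routes in proportion to the $\sqrt{B_{l,r}}$.

**Theorem 3** (cf. [6, Theorem 4]). *Under this discipline, the rates of any static regime are the unique minimizer of $W(x)=\sum_r(B_r/x_r+T_r\log x_r)$ over feasible $x$ with positive coordinates.*

**Proof:** Put $q_l=\bigl(\sum_{r\ni l}\sqrt{B_{l,r}}\,/C_l\bigr)^2$. Then (4) holds and $B_{l,r}=q_l\lambda_r^2$. Equation (1) becomes $s_r\lambda_r^2+T_r\lambda_r=B_r$, so $\lambda_r>0$ and $s_r+T_r>0$. On $t>0$, the function $B_r/t+T_r\log t+s_rt$ has derivative $(s_rt^2+T_rt-B_r)/t^2$. This is negative for $t<\lambda_r$ and positive for $t>\lambda_r$, so $\lambda_r$ is the only minimizer. Summing over routes and using (5) gives, for positive feasible $x\ne\lambda$,

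$$W(x)-W(\lambda)>-\sum_rs_r(x_r-\lambda_r)\ge0 .\qquad\square$$

**Remark 4.** *In [6] the minimization is confined to the region $x_rT_r\le B_r$, on which $W$ is convex. Our argument does not need this restriction. Since $\lambda$ lies in that region by (1), the restricted statement follows as well.*

### 4.3 Max-min fairness

Under fair queueing, $B_{l,r}>0$ implies $\lambda_r=\max_{r'\ni l}\lambda_{r'}$. Here the argument of [6] is already elementary. We include it only for completeness, with the standard uniqueness argument for max-min fairness (see [1] for background).

Call $x$ *admissible* if it is feasible and $x_rT_r\le B_r$ for all $r$. An admissible $\lambda$ is *max-min fair* if, whenever $x$ is admissible and $x_r>\lambda_r$, some route $r'$ has $x_{r'}<\lambda_{r'}\le\lambda_r$.

**Theorem 4** ([6, Theorem 3]). *Under fair queueing, the rates of any static regime form the unique max-min fair admissible vector.*

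**Proof:** By (1), $\lambda$ is admissible. If $x$ is admissible and $x_r>\lambda_r$, then $\lambda_rT_r<B_r$, so $r$ is backlogged at some link $l$. That link is saturated and $\lambda_r$ is the largest rate on it. Since $y_l(x)\le y_l(\lambda)$, some $r'\ni l$ has $x_{r'}<\lambda_{r'}\le\lambda_r$.

Suppose two max-min fair vectors $x$ and $\lambda$ differ. Among the routes where they differ, choose $r$ minimizing $\min(x_r,\lambda_r)$. By symmetry we may assume $\lambda_r<x_r$. The route $r'$ supplied by the definition then contradicts the choice of $r$. □

## 5 Conclusion

The FIFO theorem of Massoulié and Roberts follows from three facts of elementary calculus: a continuous function attains its maximum on a compact set, a derivative has the appropriate sign at a maximum on a half-line, and $\log t\le t-1$. Once the delays have been chosen to maximize $P$, the capacity constraints and the non-idling condition both come from one derivative. Solvability of the rate problem and the existence of its multipliers are then consequences of the proof. The comparison step carries over to longest queue first and square root scheduling, and in the latter case it gives optimality over all positive feasible rates.

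## References

[1] D. Bertsekas and R. Gallager, *Data Networks*. Prentice Hall, 1987.

[2] R. Cominetti and C. Guzmán, Network congestion control with Markovian multipath routing. arXiv:1107.2900.

[3] F. Kelly, Charging and rate control for elastic traffic. *European Transactions on Telecommunications* 8 (1997) 33-37.

[4] F. Kelly, A. Maulloo and D. Tan, Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society* 49 (1998) 237-252.

[5] S. Low and D. Lapsley, Optimization flow control, I: basic algorithm and convergence. *IEEE/ACM Transactions on Networking* 7 (1999) 861-874.

[6] L. Massoulié and J. Roberts, Bandwidth sharing: objectives and algorithms. *Proc. IEEE INFOCOM*, 1999.

[7] J. McKenna and D. Mitra, Integral representations and asymptotic expansions for closed Markovian queueing networks: normal usage. *Bell System Technical Journal* 61 (1982) 661-683.

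[8] J. Mo and J. Walrand, Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking* 8 (2000) 556-567.

[9] N. S. Walton, Utility optimization in congested queueing networks. arXiv:0908.3787.
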